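# Second Order Analysis of a Block Fading Channel with Simultaneous Peak and Average Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a block fading Gaussian channel whose state is known at both ends, under two power constraints at once. Every codeword has power at most $\hat P$, and its power averaged over the fading is at most $\bar P<\hat P$. The gains are i.i.d., with finite second moment and non-constant modulus. The coherence length and the average error probability $\epsilon$ are fixed, there is no output feedback, and the transmitter sees the fading a fraction $a\in[0,1]$ of the codeword in advance. For all such parameters we determine the maximal rate at codeword length $n$ up to $o(1/\sqrt n)$. If $\hat P<\bar P/(1-\epsilon)$, the second order coefficient is given by a Brownian optimal stopping problem, which describes when to abandon a codeword. If $\hat P\ge\bar P/(1-\epsilon)$, including the case of no peak constraint, the expansion is in closed form. In every case, more lookahead is strictly better at this accuracy. The advantage of non-causal over causal state information is of order $1/\sqrt n$, except at $\hat P=\bar P/(1-\epsilon)$, where it is of order $\sqrt{(\log n)/n}$.

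**Index Terms.** Block fading, causal state information, lookahead, optimal stopping, second order coding rate, water-filling.

## I. Introduction

A transmitter with channel state information (CSIT) can decide where in a codeword to spend its energy. For long codewords the best choice is water-filling [3]. If a fixed error probability is tolerated, it can also decide whether a codeword is worth finishing. Energy withheld from a codeword that is likely to be lost becomes available to other codewords, as far as their peak limit allows them to use it.

Deekshith, Shenoy and Sharma [1], extending [2], study second order rates of the block fading channel with causal CSIT under a peak codeword power constraint (**PP**) and an average codeword power constraint (**AP**). They observe that a real transmitter faces both, but analyse them separately. Under **AP**, for a restricted class of power allocations, they conclude that non-causal CSIT brings no second order gain. We ask what the second order rate is when both constraints are imposed, and how much it is then worth to see the fading in advance.

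Switching off in bad states is classical in outage formulations [4], and causal power control over finitely many blocks is treated by dynamic programming in [5]. Within the second order theory of [6], [7], Tomamichel and Tan [8] obtain the dispersion of discrete channels with state known at both ends and no cost constraint. Polyanskiy [9, Theorem 77] shows that an average constraint raises the usable power on the Gaussian channel to $\bar P/(1-\epsilon)$.

The closest result to ours is that of Yang, Caire, Durisi and Polyanskiy [10]. Under an average constraint they find a $\sqrt{(\log n)/n}$ back-off for the unfaded and quasi-static channels, and they mention joint constraints as a generalization. In their channels the state is constant over a codeword, so nothing is learnt during transmission. Mahmood and Wagner [11] treat several simultaneous constraints on the $\sqrt n$-scale fluctuations of codeword energy, without fading. Controlled diffusions appear in second order coding with output feedback in [12].

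Our contributions, under the assumptions listed in the abstract, are as follows.

- For $\bar P<\hat P<\bar P/(1-\epsilon)$, we identify the second order coefficient through an optimal stopping problem. We prove that it increases strictly with the lookahead, and give a recursion that computes it.
- For $\hat P\ge\bar P/(1-\epsilon)$, we find both the $\sqrt{(\log n)/n}$ and the $1/\sqrt n$ terms. Non-causal CSIT helps even under **AP** alone. We also resolve the transition in which $\hat P$ approaches $\bar P/(1-\epsilon)$ at any speed.
- Our converses place no restriction on the power allocation. Their main step shows that a codeword decoded correctly with nearly minimal energy must spend that energy on the water-filling schedule. This extracts a stopping time from an arbitrary code.

Section II gives the model. Sections III–V state the theorems, and Section VI states the two coding lemmas behind them. Section VII gives numerical examples and Section VIII concludes. The proofs are in the appendices.

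## II. Model and Notation

### A. Channel Model

A codeword occupies $B$ blocks of $n_c$ symbols. Here $n_c$ is fixed and $n=Bn_c\to\infty$. The output is
$$Y_{b,i}=H_bX_{b,i}+Z_{b,i},\qquad 1\le b\le B,\quad 1\le i\le n_c,$$
with i.i.d. $\mathcal{CN}(0,1)$ noise. The gains $\mathbf H=(H_1,\dots,H_B)$ are i.i.d. and independent of the noise. **Throughout, $g_b=|H_b|^2$ has finite mean and is not almost surely constant.** Logarithms are natural.

For a power $P>0$, let the water level $\lambda$ solve $\mathbb E(\lambda-1/g_1)^+=P$. Put
$$p_b=(\lambda-1/g_b)^+,\qquad s_b=g_bp_b,\qquad J_b=\log(1+s_b)-\frac{s_b}{1+s_b}.$$
Then
$$\frac{s_b}{1+s_b}=\frac{p_b}{\lambda},\qquad \frac{g_b}{1+s_b}=\min\{g_b,1/\lambda\}.\tag{1}$$
Thus $J_b$ is the rate of a block less the price of its energy, as in the tilted information density of [13]. The water-filling capacity and the variances due to noise and to fading are
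$$C=C(P)=\mathbb E\log(1+s_1),\qquad V_N=\mathbb E\big[1-(1+s_1)^{-2}\big],\qquad V_F=n_c\operatorname{Var}J_1 .$$
These are positive and continuous in $P$. We write $V(a)=V_N+(1-a)V_F$.

### B. Transmitter Model

The message $\mathsf m$ is uniform on $\{1,\dots,M\}$ and independent of the channel. Fix a lookahead $a\in[0,1]$ and let $L=\lfloor aB\rfloor$. The input block $\mathbf X_b$ is a deterministic function of $\mathsf m$ and $H_1,\dots,H_{\min\{b+L,B\}}$. So $a=0$ is the causal model of [1], and $a=1$ is the non-causal model. The decoder sees $(\mathbf Y,\mathbf H)$.

Let $\mathcal E_t=\sum_{b\le t}\|\mathbf X_b\|^2$ and $\mathcal E=\mathcal E_B$. We impose both constraints of [1]:

- **PP:** $\mathcal E\le n\hat P$ for every message and every fading realization.
- **AP:** $\mathbb E[\mathcal E\mid\mathsf m]\le n\bar P$ for every message.

We take $0<\bar P<\hat P\le\infty$, since **AP** is vacuous when $\hat P\le\bar P$.

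*Goal:* For fixed $\epsilon\in(0,1)$, we seek the largest rate $R^*(a)=n^{-1}\log M$ of such a code with average error probability at most $\epsilon$.

We write $\Phi$ and $\varphi$ for the standard normal cdf and density, and
$$P_\epsilon=\frac{\bar P}{1-\epsilon},\qquad q_a=\sqrt{aV_F}\,\Phi^{-1}(\epsilon),\qquad \mu_a=\sqrt{aV_F}\,\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}.$$
Here $q_a$ is the $\epsilon$-quantile of $\mathcal N(0,aV_F)$ and $\mu_a$ is its mean above that quantile. In particular $q_a\le\mu_a$.

The letters $K,c$ denote positive constants that do not depend on $n$ and may change from line to line. A probability is *negligible* if it is $O(n^{-k})$ for every $k$. A statement holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Asymptotic inequalities are meant for large $n$. Rounding $M$ to an integer changes $\log M$ by $o(1)$ and is ignored.

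## III. Peak Limited Transmitter

Suppose $\bar P<\hat P<P_\epsilon$, and evaluate the quantities of Section II at $P=\hat P$. A transmitter working at power $\hat P$ can afford to be active for an expected fraction $\bar P/\hat P$ of the time.

Let $W$ be a Brownian motion on $[0,1]$ with $\operatorname{Var}W_t=V_Ft$, and let $\omega$ be an independent uniform variable. A *rule* with lookahead $a$ is a stopping time $\tau\in[0,1]$ for the filtration that at time $t$ contains $\omega$ and $(W_u)_{u\le\min\{t+a,1\}}$. The event $\tau=1$ means that the codeword is completed. With $f_r(x)=\Phi((x-r)/\sqrt{V_N})$, define
$$\Psi_a(r,\theta)=\sup\big\{\mathbb E[f_r(W_1)\mathbf 1\{\tau=1\}]:\ \mathbb E\tau\le\theta\big\}.$$

**Theorem 1.** *Let $\bar P<\hat P<P_\epsilon$ and $\theta=\bar P/\hat P$. For each $a\in[0,1]$, the equation $\Psi_a(r,\theta)=1-\epsilon$ has a unique solution $r_a$, and*
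$$R^*(a)=C(\hat P)+\frac{r_a}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$
*The map $a\mapsto r_a$ is strictly increasing.*

*Proof:* See Appendix B.

### A. Discussion of results

The function $\Psi_a$ can be computed by a one-dimensional recursion. For an integer $k\ge1$ and $\nu\ge0$, put $t_j=\min\{j/k+a,1\}$ and
$$u_k=f_r,\qquad u_j(x)=\Big(\mathbb E\,u_{j+1}(x+W_{t_{j+1}}-W_{t_j})-\frac\nu k\Big)^+,\quad 0\le j<k,\tag{2}$$
$$\Psi^{(k)}(r,\theta)=\inf_{\nu\ge0}\big\{\nu\theta+\mathbb E\,u_0(W_a)\big\}.\tag{3}$$
Appendix B shows that $0\le\Psi_a-\Psi^{(k)}\le1/k$. The corresponding codes water-fill, and abandon the codeword when the sum of the observed $J_b$ falls below a time-dependent threshold.

If the transmitter must decide once, at the start, the best value is
$$\Omega_a(r,\theta)=\int_{\Phi^{-1}(1-\theta)}^\infty\Phi\Big(\frac{x\sqrt{aV_F}-r}{\sqrt{V(a)}}\Big)\varphi(x)\,dx.\tag{4}$$
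We prove that $\Psi_1=\Omega_1$, while $\Psi_a>\Omega_a$ for $a<1$. So without full lookahead it pays to give up in the middle of a codeword. For $a=0$ this gives
$$r_0>\sqrt{V_N+V_F}\;\Phi^{-1}\Big(1-\frac{1-\epsilon}{\theta}\Big).\tag{5}$$

The variance used in [1] is $V_N+n_c\operatorname{Var}\log(1+s_1)+\operatorname{Var}\frac{s_1}{1+s_1}$. It exceeds $V_N+V_F$, because $J_1$ and $s_1/(1+s_1)$ both increase with $s_1$. Hence, for $\epsilon<1/2$ and $\theta$ near one, (5) conflicts with the **PP** upper bound stated in [1, Theorem 1]. That proof approximates two sums by independent Gaussian variables, although both sums depend on the same gains. We use none of the rate bounds of [1].

## IV. Average Limited Transmitter

When $\hat P\ge P_\epsilon$, the transmitter can drop almost a fraction $\epsilon$ of its codewords and send the rest at power $P_\epsilon$.

**Theorem 2.** *Let $a\in[0,1]$, and evaluate all quantities at $P=P_\epsilon$.*

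1. *If $P_\epsilon<\hat P\le\infty$, then*
$$R^*(a)=C(P_\epsilon)-\sqrt{\frac{V_N\log n}{n}}+\frac{\mu_a}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$
2. *If $\hat P=P_\epsilon$, then*
$$R^*(a)=C(P_\epsilon)-\sqrt{\frac{(V_N+(1-a)V_F)\log n}{n}}+\frac{q_a}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

*Proof:* Both parts are special cases of Theorem 3; see Section V-A.

### A. Discussion of results

In part 1 with causal CSIT, neither $V_F$ nor $n_c$ appears. A small correction of power near the end of the codeword cancels the fading fluctuation. Lookahead lets the transmitter choose which codewords to drop, and the resulting gain $\mu_a$ is proportional to $\sqrt a$. A term of this form arises for the same reason in variable-length compression with errors [14].

The **AP** upper bound in [1, Theorem 2] has first order term $C(\bar P)$, and is stated for allocations that depend only on the current gain. Part 1 shows that neither that bound nor the equivalence of causal and non-causal CSIT extends to all **AP** codes.

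In part 2 there is no room to raise the power. The unseen part of the fading then acts as extra noise, and causality costs
$$R^*(1)-R^*(0)\sim\big(\sqrt{V_N+V_F}-\sqrt{V_N}\big)\sqrt{(\log n)/n}.$$

## V. Transition between the Two Regimes

Now let the peak limit $\hat P_n\in(\bar P,\infty]$ vary with $n$. Evaluate all quantities at $P=\min\{\hat P_n,P_\epsilon\}$, and put
$$\kappa=\frac{\bar P}{P}-(1-\epsilon)+\frac1{\sqrt n},\qquad \gamma=\sqrt{2\log(1/\kappa)},\qquad \chi=\frac{\sqrt n\,(\hat P_n-P)}{\lambda},$$
$$\rho_{\rm av}=-\gamma\sqrt{V_N}+\mu_a,\qquad \rho_{\rm pk}=-\gamma\sqrt{V(a)}+q_a+\chi.$$

**Theorem 3.** *If $\liminf_n\hat P_n\ge P_\epsilon$, then for every $a\in[0,1]$,*
$$R^*(a)=C(P)+\frac{\min\{\rho_{\rm av},\rho_{\rm pk}\}}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

*Proof:* See Appendix C.

### A. Discussion of results

If $\hat P_n\ge P_\epsilon$, then $\gamma=\sqrt{\log n}$. For a fixed $\hat P>P_\epsilon$ we have $\chi\ge c\sqrt n$, so the minimum is $\rho_{\rm av}$. If $\chi=0$, the minimum is $\rho_{\rm pk}$, because $V(a)\ge V_N$ and $q_a\le\mu_a$. This proves Theorem 2.

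Equating $\rho_{\rm av}$ and $\rho_{\rm pk}$ gives the spare energy $n(\hat P_n-P_\epsilon)$ at which **PP** stops affecting the expansion. It is of order $\sqrt n$ for $a=1$, and of order $\sqrt{n\log n}$ for every $a<1$.

## VI. Transmit or Abandon Scheme and Its Converse

In this section $P=P_n$ is any sequence with a limit in $(0,\infty)$. Let
$$S_t=n_c\sum_{b\le t}(J_b-\mathbb EJ_b),\qquad \Delta(x)=nC-\log M+S_B+\frac{x-nP}{\lambda}.$$
Then $\operatorname{Var}S_t=nV_F\,t/B$. The quantity $\Delta(x)$ is the margin against noise that a total energy $x$ provides.

Call $\zeta$ *nearly normal* given $\mathcal F$ if, almost surely,
$$\sup_x\big|\mathbb P[\zeta\le x\mid\mathcal F]-\Phi(x)\big|\le\frac K{\sqrt n},\qquad \mathbb E[e^{t\zeta}\mid\mathcal F]\le2e^{t^2/2}\quad\text{for }|t|\le\log n.$$
Such a variable satisfies $|\zeta|\le\log n$ w.o.p.

Put $B_1=B-\lceil B^{3/4}\rceil$. A *plan* consists of two objects.

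- The number $\sigma\in\{0,\dots,B\}$ of blocks to send. The event $\{\sigma\ge b\}$ is determined by the gains visible in block $b$ and by an independent *seed* with a bounded number of values.
- An energy target $T$. It is a function of $H_1,\dots,H_{B_1}$ and satisfies $|T-nP|\le K\sqrt n\log n$.

**Lemma 1.** *For every plan and every $M$, if $n$ is large, there is a code with $M$ messages, whose encoder also uses the seed, that always satisfies*
$$\mathcal E\le\min\big\{T\,\mathbf 1\{\sigma>0\},\ \sigma n_cP+Kn^{3/4}\big\}.$$
*Its error probability is at most*
$$\mathbb P\big[\sigma<B\ \text{ or }\ \Delta(T)+\sqrt{nV_N}\,\zeta<n^{3/7}\big]+n^{-2},$$
*for some $\zeta$ that is nearly normal given $\mathbf H$ and the seed.*

The next lemma applies to arbitrary codes. Let $\mathcal D$ be the event of correct decoding, and let $\mathcal B=\{\mathcal E\le nP+n^{5/9}\}$.

**Lemma 2.** *Consider any codes with $|\log M-nC|\le\sqrt n\log n$. There is a $\zeta$, nearly normal given $(\mathsf m,\mathbf H)$, such that w.o.p. the event $\mathcal D\cap\mathcal B$ implies both*
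$$\mathcal E_t\ge tn_cP-n^{5/6}\quad\text{for all }0\le t\le B,\tag{6}$$
$$\Delta(\mathcal E)+\sqrt{nV_N}\,\zeta\ge-n^{1/3}.\tag{7}$$

*Proof of Lemmas 1 and 2:* See Appendix A.

## VII. Numerical Examples

Let $g_1$ equal $0$ or $1$ with equal probability, and take $n_c=10$ and $\epsilon=0.1$. At $P=1.5$ we have $\lambda=4$, $C=\log2$, $V_N=15/32$ and $V_F=2.5(\log4-0.75)^2\approx1.012$.

First let $\bar P=1.35$, so that $P_\epsilon=1.5$. The table gives the coefficients of $\sqrt{(\log n)/n}$ and of $1/\sqrt n$ in Theorem 2, in nats.

| Lookahead | $\hat P>1.5$ | $\hat P=1.5$ |
|---|---|---|
| $a=0$ | $(-0.685,\ 0)$ | $(-1.217,\ 0)$ |
| $a=1/2$ | $(-0.685,\ 0.139)$ | $(-0.987,\ -0.912)$ |
| $a=1$ | $(-0.685,\ 0.196)$ | $(-0.685,\ -1.289)$ |

Next let $\hat P=1.5$ and $\bar P=1.425$, so that Theorem 1 applies with $\theta=0.95$. Then (4) and (5) give $-1.98<r_0<r_1\approx-1.67$.

These are asymptotic coefficients. We make no claim about the size of the remainders at short codeword lengths.

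## VIII. Conclusion

For i.i.d. block fading with $\hat P>\bar P$, we have determined the maximal coding rate up to $o(1/\sqrt n)$ for every lookahead fraction. At this accuracy, lookahead is not needed to allocate power within a codeword. Its value comes from abandoning codewords before energy has been spent on them. We do not know a closed form for $r_a$ when $a<1$.

## Appendix A: Proof of Lemmas 1 and 2

We use two standard facts about i.i.d. centred variables with $\mathbb Ee^{c|X|}\le K$.

- By Bernstein's inequality [15], a sum of at most $m$ of them, where $\sqrt n\le m\le n$, exceeds $\sqrt m\log n$ in modulus with probability at most $2e^{-c\log^2n}$.
- If their variance is bounded below, the Berry–Esseen theorem [16] places the cdf of the standardized sum of $m$ terms within $K/\sqrt m$ of $\Phi$.

Both apply to $J_b-\mathbb EJ_b$, since $1\le e^{J_b}\le1+\lambda g_b$. Lemma 3, at the end of this appendix, handles the noise.

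### A. The information density

As in [1], let $\mathbb Q$ be the auxiliary law under which, given $(\mathsf m,\mathbf H)$, the outputs are independent $\mathcal{CN}(0,1+s_b)$. Let $\imath$ be the log likelihood ratio of the true channel to this one. Put
$$w_b=\frac{g_b\|\mathbf X_b\|^2}{1+s_b},\qquad d_b=w_b-\frac{n_cs_b}{1+s_b}.$$
Expanding the Gaussian densities gives $\imath=\sum_b(n_cJ_b+w_b)+N$, where
$$N=\sum_{b,i}\frac{2\operatorname{Re}(\overline{H_bX_{b,i}}\,Z_{b,i})-s_b(|Z_{b,i}|^2-1)}{1+s_b}.$$
By (1), $\mathbb EJ_1=C-P/\lambda$ and $w_b\le\|\mathbf X_b\|^2/\lambda$. Hence
$$\imath-\log M\le\Delta(\mathcal E)+N,\tag{8}$$
with equality if $\mathbf X_b=0$ whenever $p_b=0$.

Given the input and the fading, $N$ has the form in Lemma 3, with variance
$$v=n_c\sum_b\big(1-(1+s_b)^{-2}\big)+2\sum_b\frac{d_b}{1+s_b}.\tag{9}$$
Let $\mathcal R=\{|v-nV_N|\le5n^{4/5}\}$. Define $\zeta=N/\sqrt v$ on $\mathcal R$, and $\zeta=\sqrt2\operatorname{Re}Z_{1,1}$ otherwise. By Lemma 3, $\zeta$ is nearly normal given all variables other than the noise. Moreover, w.o.p., $\mathcal R$ implies
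$$|N-\sqrt{nV_N}\,\zeta|\le Kn^{3/10}\log n.\tag{10}$$

### B. Proof of Lemma 1

*1) Codebook generation.* For each message, draw blocks $\mathbf U_1,\dots,\mathbf U_B$ with i.i.d. $\mathcal{CN}(0,1)$ entries.

*2) Power control.* Let $n_2=(B-B_1)n_c$, which is of order $n^{3/4}$. The *nominal input* is $\sqrt{p_b}\,\mathbf U_b$ for $b\le B_1$ and $\sqrt{(1+\xi)p_b}\,\mathbf U_b$ for $b>B_1$. Here $\xi$ is the solution of
$$\sum_{b\le B_1}p_b\|\mathbf U_b\|^2+(1+\xi)n_2P=T-n^{2/5},$$
clipped to $[-n^{-1/5},n^{-1/5}]$.

Cap the cumulative energy through block $b$ at $bn_cP+\sqrt n\log n$ for $b\le B_1$, and at $T$ for $b>B_1$. The encoder sends nominal blocks until $b>\sigma$ or a cap would be exceeded, and is silent from then on. All caps are at most $T$. The stated energy bounds therefore hold for every codebook.

We now analyse the nominal system, which never stops. By Bernstein's inequality, the following hold w.o.p.:

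- The first $B_1$ caps are respected.
- $\xi=O(n^{-1/4}\log n)$, so no clipping occurs.
- The total energy is $T-n^{2/5}+O(n^{3/8}\log n)$, which lies in $[T-2n^{2/5},T]$.
- $v=nV_N+O(\sqrt n\log n)$, so $\mathcal R$ holds.

In particular, on $\{\sigma=B\}$ the real and nominal systems agree w.o.p.

*3) Decoding.* The decoder computes the nominal input of each message from $\mathbf H$. It looks for a unique message with $\imath>\log M+n^{2/5}$. By (10) and equality in (8), w.o.p. the true message passes this test whenever $\Delta(T)+\sqrt{nV_N}\,\zeta\ge n^{3/7}$.

Suppose first that the true message were sent with $\xi=0$. Given $\mathbf H$, the output would have law $\mathbb Q$ and be independent of the other codewords. By Markov's inequality and a union bound, some wrong message would pass with probability at most $e^{-n^{2/5}}$.

Now restore $\xi$, which depends only on the first $B_1$ blocks. Given $\mathbf H$, scaling the remaining blocks of $\mathbf U$ by $\sqrt{1+\xi}$ changes its law by a likelihood ratio $\Lambda$. W.o.p.,
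$$\log\Lambda=\sum_{b>B_1}\big(\xi\|\mathbf U_b\|^2-n_c\log(1+\xi)\big)\le|\xi|\sqrt{n_2}\log n+n_2\xi^2\le Kn^{7/20}.$$
So a wrong message passes with probability at most $e^{Kn^{7/20}-n^{2/5}}$ plus a negligible term. This proves the error bound on average over codebooks, and hence for some codebook. ∎

*4) Removing the seed.* Suppose a code from Lemma 1 meets **PP**, meets **AP** on average over the seed, and has error probability at most $\epsilon-1/n$. Prefix it with $\ell\asymp\log^2n$ silent blocks.

Choose $x$ with $0<\mathbb P[g_1>x]<1$. Each pattern of the bits $\mathbf 1\{g_b>x\}$ in the prefix has probability at most $e^{-c\ell}$. Grouping these patterns simulates the seed with negligible error in total variation. The resulting deterministic code has error probability at most $\epsilon$. It meets both constraints, since the prefix adds $\ell n_c\bar P$ to the average budget.

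Changing $n$ by $O(\log^2n)$, with the powers unchanged, alters the expansions in Theorems 1 and 3 by $o(1/\sqrt n)$. It therefore suffices to construct such seeded codes.

### C. Proof of Lemma 2

*1) Change of measure.* Let $F$ be an event determined by $(\mathbf H,\mathbf Y)$. Under $\mathbb Q$ this pair is independent of the message, so $\mathbb Q[\mathcal D\cap F]\le\mathbb Q[F]/M$. As in the meta-converse [7], it follows that
$$\mathbb P\big[\mathcal D\cap F\cap\{\imath\le\log M+t\}\big]\le e^t\,\mathbb Q[F].\tag{11}$$
On $\mathcal B$ we have $v\le Kn$. By (8), Lemma 3 and Bernstein's inequality, w.o.p. $\mathcal B$ implies $\imath\le\log M+Kn^{5/9}$.

*2) Testing the received energy.* Consider $B+1$ weight sequences: $\psi_b=\mathbf 1\{b\le t\}$ for $1\le t\le B$, and $\psi_b=1/(1+s_b)$. Put
$$\Gamma_\psi=\sum_b\psi_b\Big(\frac{\|\mathbf Y_b\|^2}{1+s_b}-n_c\Big).$$
Under $\mathbb Q$, given $\mathbf H$, this has the form in Lemma 3 with variance at most $n$. So the event $F=\{\max_\psi|\Gamma_\psi|>n^{4/5}\}$ satisfies $\mathbb Q[F]\le2(B+1)e^{-n^{3/5}/4}$. Since $5/9<3/5$, (11) with $t=Kn^{5/9}$ shows that $\mathbb P[\mathcal D\cap\mathcal B\cap F]$ is negligible.

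Under $\mathbb P$, given $(\mathsf m,\mathbf H)$, the variable $\Gamma_\psi-\sum_b\psi_bd_b$ also has the form in Lemma 3. Its variance is at most $Kn$ on $\mathcal B$. Thus, w.o.p., $\mathcal D\cap\mathcal B$ implies
$$\Big|\sum_b\psi_bd_b\Big|\le2n^{4/5}\quad\text{for all }B+1\text{ weight sequences}.\tag{12}$$

*3) Conclusion.* By (1), the first $B$ inequalities in (12) give
$$\mathcal E_t\ge\lambda\sum_{b\le t}w_b\ge n_c\sum_{b\le t}p_b-2\lambda n^{4/5}.$$
Bernstein's inequality for the bounded variables $p_b$ now gives (6).

The last inequality in (12), together with (9) and Bernstein's inequality, gives $\mathcal R$ w.o.p. Finally, apply (11) to the whole space with $t=-\log^2n$. It shows that w.o.p. $\mathcal D$ implies $\imath>\log M-\log^2n$. Combining this with (8) and (10) gives (7). ∎

**Lemma 3.** *Let $N=\sum_j\big(\alpha_jG_j+\beta_j(G_j^2-1)\big)$ be a finite sum, with $G_j$ i.i.d. standard normal and $|\beta_j|\le1/2$. Let $v=\sum_j(\alpha_j^2+2\beta_j^2)$ be its variance. Then*
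$$\log\mathbb Ee^{tN}\le\frac{vt^2}{2(1-|t|)}\quad\text{for }|t|<1.$$
*If $v>0$, then also $\sup_x|\mathbb P[N\le x\sqrt v]-\Phi(x)|\le3/(2\sqrt v)$.*

*Proof:* A single term has log moment generating function
$$-t\beta-\tfrac12\log(1-2t\beta)+\frac{t^2\alpha^2}{2(1-2t\beta)}.$$
The first claim follows from $-y-\log(1-y)\le y^2/(2(1-|y|))$.

For the second claim we use Stein's method, as in [17]. For Lipschitz $h$, Gaussian integration by parts gives $\mathbb E[Nh(N)]=\mathbb E[\Xi\,h'(N)]$, where
$$\Xi=\sum_j(\alpha_j+\beta_jG_j)(\alpha_j+2\beta_jG_j).$$
Here $\mathbb E\Xi=v$ and $\operatorname{Var}\Xi=\sum_j(9\alpha_j^2\beta_j^2+8\beta_j^4)\le9v/4$. The equation $h'(y)-yh(y)=\mathbf 1\{y\le x\}-\Phi(x)$ has a bounded solution with $|h'|\le1$ [18, Lemma 2.3]. Evaluating it at $y=N/\sqrt v$ and taking expectations bounds the distance by $\mathbb E|1-\Xi/v|\le3/(2\sqrt v)$. ∎

## Appendix B: Proof of Theorem 1

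### A. The stopping problem

Call $\mathbb E\tau$ the *cost* of a rule and $\mathbb E[f_r(W_1)\mathbf 1\{\tau=1\}]$ its *reward*. Rules can be mixed using $\omega$, so $\Psi_a$ is concave and nondecreasing in $\theta$. It is Lipschitz in $r$, and for $0<\theta<1$,
$$\theta\,\mathbb Ef_r(W_1)\le\Psi_a(r,\theta)\le\min\{\theta,\mathbb Ef_r(W_1)\}.$$

We use the following fact twice. If a random variable is strictly positive, its integral over events of probability at least $c>0$ is bounded away from zero. For $r<r'$, apply this to $f_r(W_1)-f_{r'}(W_1)$ and the events $\{\tau=1\}$ of rules that are nearly optimal at $r'$. It follows that $\Psi_a$ decreases strictly in $r$, from $\theta$ to $0$. Since $\theta>1-\epsilon$, the root $r_a$ exists and is unique.

A *grid rule* takes values in $\{0,1/k,\dots,1\}$. By backward induction, the maximum of reward minus $\nu$ times cost over grid rules is $\mathbb Eu_0(W_a)$, with $u_j$ as in (2). Each $u_j$ is nondecreasing, takes values in $[0,1]$, and has Lipschitz constant at most that of $f_r$. The maximum is therefore attained by a *threshold rule*. Such a rule stops at the first $j/k<1$ with $W_{t_j}\le\beta_j$, for some $\beta_j\in[-\infty,\infty]$, and equals $1$ if there is none.

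The best reward of grid rules with cost at most $\theta$ is concave and nondecreasing in $\theta$. Taking a supporting line at $\theta>0$ shows that it equals $\Psi^{(k)}(r,\theta)$ in (3). The same argument shows that finite mixtures of threshold rules have the same supremum. Finally,
$$\Psi^{(k)}(r,\theta)\le\Psi_a(r,\theta)\le\Psi^{(k)}(r,\theta+1/k)\le\Psi^{(k)}(r,\theta)+1/k.\tag{13}$$
The middle inequality follows by rounding $\tau$ up to the grid. The last holds because the grid value is concave in $\theta$, vanishes at $0$, and is at most $\theta$.

Below, $P=\hat P$ and $W^{(n)}_t=S_{\lfloor tB\rfloor}/\sqrt n$. By the central limit theorem, the finite-dimensional laws of $W^{(n)}$ converge to those of $W$.

### B. Lower bound on rate

Let $r<r_a$ and $\log M=nC+r\sqrt n$. By (13) and continuity in $\theta$, some finite mixture of threshold rules has cost below $\theta$ and reward above $1-\epsilon$. When $a=0$ we may take $\beta_0=\pm\infty$, since $W_0=0$.

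Let the seed select the threshold rule, and apply it to $W^{(n)}$ to obtain $\tau_n$. Each event $W_{t_j}=\beta_j$ has probability zero, so the cost and reward of $\tau_n$ converge to those of the mixture.

Take $\sigma=\lfloor\tau_nB\rfloor$ and $T=nP$. The event $\{\sigma\ge b\}$ depends only on decisions with $jB/k<b$. For these, $\lfloor t_jB\rfloor\le b+L$, so $(\sigma,T)$ is a plan.

The code of Lemma 1 meets **PP**. Its expected energy for each message is at most $nP\,\mathbb E\tau_n+o(n)<n\bar P$. Its success probability is at least
$$\mathbb E\big[f_r(W^{(n)}_1)\mathbf 1\{\tau_n=1\}\big]-o(1)>1-\epsilon+1/n.$$
Remove the seed and let $r\uparrow r_a$.

### C. Upper bound on rate

Keeping only the messages with the smallest error probabilities preserves both constraints and does not increase the average error. So suppose that, along a subsequence, there are admissible codes with $\log M=nC+r\sqrt n$. We show that $r\le r_a$.

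Let $\tau_n$ be the first $j/k<1$ for which (6) fails at $t=\lfloor jB/k\rfloor$, and let $\tau_n=1$ if there is none. The event $\{\tau_n\le j/k\}$ is determined by $\mathsf m$ and the first $\lfloor t_jB\rfloor$ gains. Since (6) holds at the grid point before $\tau_n$, we have $\mathcal E\ge(\tau_n-1/k)nP-o(n)$. Hence **AP** gives
$$\mathbb E\tau_n\le\theta+1/k+o(1).$$

By **PP**, $\mathcal B$ always holds and $\Delta(\mathcal E)\le S_B-r\sqrt n$. Lemma 2 gives
$$1-\epsilon\le\mathbb E\big[f_r(W^{(n)}_1)\mathbf 1\{\tau_n=1\}\big]+o(1).$$

Fix $\nu\ge0$, and define $u_j^{(n)}$ by (2) with $W^{(n)}$ in place of $W$. Future increments of $W^{(n)}$ are independent of the message and the gains already seen. Backward induction therefore yields
$$1-\epsilon\le\mathbb Eu_0^{(n)}(W^{(n)}_a)+\nu(\theta+1/k)+o(1).$$
The functions $u_j^{(n)}$ are uniformly bounded and uniformly Lipschitz. By weak convergence of the increments and induction on $j$, they converge uniformly to $u_j$. Let $n\to\infty$ and optimize over $\nu$. By (13),
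$$1-\epsilon\le\Psi^{(k)}(r,\theta+1/k)\le\Psi_a(r,\theta)+1/k.$$
Letting $k\to\infty$ gives $r\le r_a$.

### D. Strict monotonicity in the lookahead

Fix $r$ and $\theta\in(0,1)$. It suffices to show that $\Psi_{a'}(r,\theta)>\Psi_a(r,\theta)$ whenever $a<a'$.

*1) Saved cost has value.* Let
$$c_0=\inf\{\mathbb E[f_r(W_1)\mathbf 1_A]:\mathbb P[A]\ge1-\theta\}>0.$$
A rule with cost $\theta_0<\theta$ has $\mathbb P[\tau<1]\ge1-\theta$. Mix it with the rule $\tau\equiv1$, giving the latter weight $\theta-\theta_0$. The cost stays at most $\theta$, and the reward increases by at least $c_0(\theta-\theta_0)$.

*2) Deciding once is suboptimal.* We have
$$\mathbb E[f_r(W_1)\mid W_u,\ u\le a]=\Phi\big((W_a-r)/\sqrt{V(a)}\big),$$
which increases with $W_a$. So $\Omega_a$ in (4) is the maximum of $\mathbb E[f_r(W_1)\mathbf 1_A]$ over events $A$ of probability at most $\theta$ that are determined by $\omega$ and $(W_u)_{u\le a}$. Since $\mathbb P[\tau=1]\le\mathbb E\tau$, this gives $\Psi_1=\Omega_1$.

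Let $a<1$, and start from $\tau=\mathbf 1_A$ with $A$ optimal. Modify it to stop at time $t=(1-a)/2$ on the event $A\cap\{W_{a+t}<-x\}$, which has some probability $\pi>0$. The cost falls by at least $\pi/2$. The reward falls by at most $\pi\,\Phi((-x-r)/\sqrt{V(a+t)})$. For large $x$ this is less than the amount $c_0\pi/2$ recovered by step 1. Hence $\Psi_a>\Omega_a$.

*3) More lookahead allows earlier stopping.* Clearly $\Psi_{a'}\ge\Psi_a$. Suppose equality holds. Take rules $\tau_i$ with lookahead $a$, cost at most $\theta$, and rewards tending to $\Psi_a$. Fix $0<\delta<a'-a$.

Define $\tau_i'=(\tau_i-\delta)^+$ on $\{\tau_i<1\}$, and $\tau_i'=1$ otherwise. This is a rule with lookahead $a'$. It has the same reward as $\tau_i$, and its cost is lower by at least $\delta\,\mathbb P[\delta<\tau_i<1]$. By step 1 and the assumed equality, this probability tends to zero.

The event $\{\tau_i>\delta\}$ thus has probability at most $\theta+o(1)$. It contains $\{\tau_i=1\}$ and is determined by $\omega$ and $(W_u)_{u\le a+\delta}$. Since (4) is continuous in $a$ and $\theta$, we obtain $\Psi_a\le\Omega_{a+\delta}$, and then $\Psi_a\le\Omega_a$ on letting $\delta\downarrow0$. This contradicts step 2. ∎

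## Appendix C: Proof of Theorem 3

Here $P\to P_\epsilon$, $n^{-1/2}\le\kappa\to0$, and $\gamma\to\infty$ with $\gamma^2\le\log n$. Since $\chi\ge0$, the number $\rho^*=\min\{\rho_{\rm av},\rho_{\rm pk}\}$ satisfies $|\rho^*|\le K\gamma$. Fix $\eta>0$. Constants may depend on $\eta$.

If $t/B\to a$, the central limit theorem and the bounded variance of $S_t/\sqrt n$ give
$$(1-\epsilon)q_a+\mathbb E\big(S_t/\sqrt n-q_a\big)^+=(1-\epsilon)\mu_a+o(1).\tag{14}$$

### A. Lower bound on rate

*1) The plan.* Let $\log M=nC+\rho\sqrt n$ with $\rho=\rho^*-3\eta$. Let $A$ be the event of probability $1-\epsilon+\kappa/\gamma$ on which $S_L$ is largest, with ties broken by a binary seed. When $a=0$, the seed alone determines $A$. The cutoff for $S_L/\sqrt n$ is $q_a+o(1)$, so (14) gives $\mathbb E[S_L\mid A]=\sqrt n(\mu_a+o(1))$.

Let $\bar S$ be $S_{B_1}$ clipped to $[-\sqrt n\log n,\sqrt n\log n]$. Then $|S_B-\bar S|\le n^{2/5}$ w.o.p., and $\mathbb E|S_B-\bar S|=o(\sqrt n)$. Apply Lemma 1 to the plan
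$$\sigma=B\,\mathbf 1_A,\qquad T=nP+\lambda\sqrt n\,\min\Big\{\chi,\ \rho+\gamma\sqrt{V_N}+2\eta-\frac{\bar S}{\sqrt n}\Big\}.$$

*2) The constraints.* **PP** holds because $T\le n\hat P_n$. For **AP**, note that $\mathbb E[S_B\mid A]=\mathbb E[S_L\mid A]$ and $\rho\le\rho_{\rm av}-3\eta$. Hence $\mathbb E[T\mid A]\le nP-\lambda\sqrt n(\eta-o(1))$, and
$$\frac{\mathbb E[T\mathbf 1_A]}{nP}\le1-\epsilon+\frac\kappa\gamma-\frac c{\sqrt n}\le1-\epsilon+\kappa-\frac1{\sqrt n}=\frac{\bar P}{P}.$$
The second inequality holds because $(\kappa-n^{-1/2})+cn^{-1/2}\ge\min\{1,c\}\kappa$ and $\gamma\to\infty$.

*3) The error probability.* By the choice of $T$,
$$\frac{\Delta(T)}{\sqrt n}=\min\Big\{\chi-\rho+\frac{S_B}{\sqrt n},\ \gamma\sqrt{V_N}+2\eta+\frac{S_B-\bar S}{\sqrt n}\Big\}.$$
We have $\chi-\rho\ge\gamma\sqrt{V(a)}-q_a+3\eta$, and $S_L/\sqrt n\ge q_a-o(1)$ on $A$. So, w.o.p., the failure event of Lemma 1 can occur on $A$ only if
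$$\frac{S_B-S_L}{\sqrt n}+\sqrt{V_N}\,\zeta<-\gamma\sqrt{V(a)}-\eta\qquad\text{or}\qquad\sqrt{V_N}\,\zeta<-\gamma\sqrt{V_N}-\eta.$$

For $|t|\le K\log n$, a Taylor expansion gives
$$\log\mathbb E\,e^{t(S_B-S_L)/\sqrt n}=\tfrac12(1-a)V_Ft^2+o(1).$$
Since $\zeta$ is nearly normal given $\mathbf H$, Chernoff's bound shows that each of the two events has probability at most
$$3e^{-(\gamma+c)^2/2}\le3\kappa e^{-c\gamma}=o(\kappa/\gamma).$$
The error probability is therefore at most $\epsilon-(1-o(1))\kappa/\gamma\le\epsilon-1/n$. Remove the seed and let $\eta\downarrow0$.

### B. Upper bound on rate

As in Appendix B, it suffices to rule out a subsequence of admissible codes with $\log M=nC+(\rho^*+3\eta)\sqrt n$. Lemma 2 applies to such codes. Passing to a further subsequence, one of two cases holds throughout.

- *Peak case:* $\rho_{\rm pk}\le\rho_{\rm av}$. Then $\chi\le K\gamma$, so **PP** implies $\mathcal B$.
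- *Average case:* $\rho_{\rm av}<\rho_{\rm pk}$. Then $\chi>0$, so $P=P_\epsilon$, $\kappa=n^{-1/2}$ and $\gamma^2=\log n$.

*1) Little energy can be wasted.* By (7) on $\mathcal B$, and trivially off $\mathcal B$, w.o.p.
$$\mathcal D\ \text{ implies }\ \mathcal E\ge nP-K\sqrt n\log n.\tag{15}$$
By **AP**, $\mathbb E\mathcal E\le nP(1-\epsilon+\kappa)$. Also $\kappa\gamma^2\ge n^{-1/2}\log n$, because $x\log(1/x)$ increases near zero. Combining these facts gives
$$\mathbb E[\mathcal E\mathbf 1_{\mathcal D^c}]+\mathbb E[(\mathcal E-nP)^+\mathbf 1_{\mathcal D}]+nP\big(\mathbb P[\mathcal D]-1+\epsilon\big)\le Kn\kappa\gamma^2.\tag{16}$$
All three terms are nonnegative, so $\mathbb P[\mathcal D]\to1-\epsilon$. Moreover $\mathbb P[\mathcal D\setminus\mathcal B]\to0$. In the peak case this event is empty. In the average case, apply Markov's inequality to the second term of (16).

*2) The decision is taken early.* Let $b_0=\lceil B/\gamma^2\rceil$, $L'=\min\{L+b_0,B\}$, and
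$$A=\{\mathcal E_{b_0}\ge b_0n_cP/2\}.$$
This event is determined by $\mathcal F=(\mathsf m,H_1,\dots,H_{L'})$. By (6), w.o.p. $\mathcal D\cap\mathcal B$ implies $A$. By the first term of (16),
$$\mathbb P[A\setminus\mathcal D]\le K\kappa\gamma^4.\tag{17}$$
Since $\kappa\gamma^4\to0$, we get $\mathbb P[A\triangle\mathcal D]\to0$ and $\mathbb P[A]\to1-\epsilon$.

We will compare (17) with a Gaussian tail. For any fixed $c,K>0$ and large $n$,
$$\Phi(-\gamma+c)-K/\sqrt n\ge\kappa e^{c\gamma/2}.\tag{18}$$
This follows from $\Phi(-x)\ge\varphi(x)/(2x)$ for $x\ge1$, together with $e^{-\gamma^2/2}=\kappa\ge n^{-1/2}$.

*3) The peak case.* Let $\mathcal G=\{S_{L'}\le(q_a+\eta)\sqrt n\}$. By the central limit theorem, $\liminf\mathbb P[\mathcal G]>\epsilon$. (When $a=0$, this probability tends to one.) Hence $\liminf\mathbb P[A\cap\mathcal G]>0$.

By **PP**,
$$\frac{\Delta(\mathcal E)}{\sqrt n}\le\gamma\sqrt{V(a)}-q_a-3\eta+\frac{S_B}{\sqrt n}.$$
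So on $\mathcal G$, (7) fails whenever
$$\frac{S_B-S_{L'}}{\sqrt n}+\sqrt{V_N}\,\zeta\le-\gamma\sqrt{V(a)}+\eta.\tag{19}$$
Given $\mathcal F$, the cdf of the left side is within $K/\sqrt n$ of a centred normal cdf with variance
$$V_N+(1-L'/B)V_F=V(a)+O(\gamma^{-2}).$$
To see this, first condition on $(\mathsf m,\mathbf H)$ and use near normality of $\zeta$. Then apply the Berry–Esseen theorem to $S_B-S_{L'}$, which is independent of $\mathcal F$. This sum has order $n$ terms if $a<1$ and is empty if $a=1$.

After standardization, the threshold in (19) is at least $-\gamma+c$. By (18), the event (19) has conditional probability at least $\kappa e^{c\gamma/2}$. Lemma 2 now gives
$$\mathbb P[A\setminus\mathcal D]\ge\mathbb P[A\cap\mathcal G]\,\kappa e^{c\gamma/2}-n^{-2},$$
which contradicts (17).

*4) The average case.* Now let
$$\mathcal G=\mathcal B\cap\big\{\Delta(\mathcal E)\le(\gamma\sqrt{V_N}-\eta)\sqrt n\big\}.$$
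Both $A$ and $\mathcal G$ are determined by $(\mathsf m,\mathbf H)$. On $\mathcal G$, (18) shows that (7) fails with conditional probability at least $\kappa e^{c\gamma}$. Lemma 2 and (17) therefore give $\mathbb P[A\cap\mathcal G]\le K\gamma^4e^{-c\gamma}$. Since $\gamma^2=\log n$, and $\mathcal D\cap\mathcal B$ implies $A$ w.o.p.,
$$\mathbb P[\mathcal D\cap\mathcal G]=o(1/\log n).\tag{20}$$

Consider the inequality
$$\frac{\mathcal E-nP}{\lambda\sqrt n}\ge\mu_a+2\eta-\frac{S_B}{\sqrt n}.\tag{21}$$
It holds on $\mathcal B\setminus\mathcal G$ by the definition of $\Delta$, and it holds w.o.p. on $\mathcal B^c$. On $\mathcal D\cap\mathcal G$, (15) shows that w.o.p. it fails by at most $K\log n$. It never fails by more than $K\sqrt n+|S_B|/\sqrt n$, so by the Cauchy–Schwarz inequality the negligible events contribute $o(1)$ in expectation.

Because $P=P_\epsilon$, **AP** gives $\mathbb E[\mathcal E\mathbf 1_{\mathcal D}]\le nP\,\mathbb P[\mathcal D]$. Integrating (21) over $\mathcal D$ and using (20), we obtain
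$$(1-\epsilon)(\mu_a+2\eta)\le\frac{\mathbb E[S_B\mathbf 1_{\mathcal D}]}{\sqrt n}+o(1).\tag{22}$$

Since $\mathbb P[A\triangle\mathcal D]\to0$, the Cauchy–Schwarz inequality lets us replace $\mathcal D$ by $A$ in (22). As $A$ is determined by $\mathcal F$, we have $\mathbb E[S_B\mathbf 1_A]=\mathbb E[S_{L'}\mathbf 1_A]$. By (14),
$$\frac{\mathbb E[S_{L'}\mathbf 1_A]}{\sqrt n}\le q_a\mathbb P[A]+\mathbb E\big(S_{L'}/\sqrt n-q_a\big)^+=(1-\epsilon)\mu_a+o(1).$$
This contradicts (22). Both cases are impossible, and $\eta>0$ was arbitrary. ∎
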